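# Adjoint Optimization over One-Way Links: The Exact Width of Time-Invariant Protocols

Claude

*Autonomous unpublished manuscript*

*Abstract*— The adjoint method for optimizing the equilibrium of a network sends one number backward over every connection. We determine what is required when messages can only travel forward. We consider uniformly contracting networks with bounded derivatives, and protocols that are continuous, time-invariant, and settle at a stable equilibrium. On a given directed graph, the least number of real messages per link that handles all such networks is exactly $\lceil\alpha\rceil$, where $\alpha$ is the largest ratio of outgoing to incoming links over all sets of nodes. In particular, one forward message per link suffices if and only if every node has as many inputs as outputs. The protocol attaining the bound uses a constant step-size and drives the gradient to zero from every initial state, without convexity. On directed rings and tori, for widths up to nearly the side length, its settling time is optimal up to logarithmic factors among smooth protocols with polynomially bounded transients.

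## I. INTRODUCTION

Let $x^+=f(x,w)$ be a contracting network with fixed point $x^*(w)$, and suppose its nodes are to minimize $E(w)=e(x^*(w))$. Flynn [1] asks for a procedure that is local in space, using only the connections the network already has, and local in time, using only its current state. He proves that, for suitable step-sizes and initial states, it is enough to run the adjoint iteration

$$y^+=\Big(\frac{\partial f}{\partial x}\Big)^Ty+\nabla e(x) \tag{1}$$

alongside the network, and to update $w$ after each step.

Because of the transpose, (1) uses every connection in the direction opposite to its signal. A synapse or an amplifier transmits in only one direction. This raises a basic question about the first locality requirement: which networks can optimize their own equilibrium using their connections as they are oriented?

One could relay each adjoint message along a directed return path. On the ring of $n$ units studied in [1], every link would then carry $n-1$ numbers. This may appear unavoidable, since cutting any one link leaves a feed-forward chain. We show that one number per link suffices on the ring, and we find the exact requirement on every graph.

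For a set $S$ of nodes, let $\operatorname{out}(S)$ and $\operatorname{in}(S)$ count the arcs leaving and entering $S$. The *imbalance* of a weakly connected graph $G$ with node set $V$ is

$$\alpha(G)=\max_{\emptyset\ne S\subsetneq V}\frac{\operatorname{out}(S)}{\operatorname{in}(S)}\in[1,\infty].$$

A protocol of *width* $B$ is a continuous, time-invariant local rule that sends at most $B$ real numbers forward along each arc, in addition to the network's own signal. It is *valid* if it can rest only at stationary points of $E$, and if it has an asymptotically stable equilibrium whenever $E$ is coercive with a single stationary point. Sections II and III give the definitions. Our results can be summarized as follows.

**Theorem 1.1:** Consider uniformly contracting networks on $G$, with vector-valued nodes, bounded derivatives up to order 2, and an error function bounded below.

1. A valid protocol of width $B$ exists if and only if $B\ge\alpha(G)$.
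2. When $B\ge\alpha(G)$, there is one with a constant step-size for which $E(w(t))$ converges and $\nabla E(w(t))\to0$, from every initial state.
3. On the directed ring or torus of side $n$ and fixed dimension, for $B$ up to a small multiple of $n/\log n$, this protocol has local settling time $O(n^2/B)$ on the test problems of Section VI. Every valid $C^1$ protocol with polynomially bounded transients needs $\Omega(n^2/(B\log^2n))$ on one of them.

The imbalance equals 1 exactly when in-degree and out-degree agree at every node. On such a graph, the adjoint channel can be turned around without being widened, even if no two nodes are reciprocally connected.

Two remarks on scope are in order. The protocol needs a one-time setup that depends on $G$, namely a cover by cycles with a marked node on each. Also, the theorem concerns rules that, like (1), are continuous and settle. A digital network with counters can time-share a narrow link indefinitely, and the lower bounds do not apply to it.

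In our protocol, a node sends downstream a *guess* of the adjoint message it ought to receive. The recipient knows the correct value and feeds the discrepancy into the integrator that holds its own guess. An integrator at rest has zero input, so at equilibrium all the guesses around a cycle are correct. Section IV shows how to stabilize this loop, which may contain as many integrators as nodes. Section V builds the optimization procedure on it. Sections VI and VII prove the lower bounds, and Section VIII writes out the protocol for the ring of [1].

### A. Related Work

Iteration (1) underlies recurrent backpropagation [2], [3] and one-shot design optimization [4]. The closest work is [1], whose assumptions we adopt. Later analyses address adaptive time-scales [5] and sharper rates for single-loop bilevel methods [6]. All of these take the transposed product as available.

The need for a backward channel is an old objection to backpropagation as a model of learning [7]. Feedback alignment [8] and the least-control principle [9] relax the requirements on that channel, but retain dedicated feedback connections. Equilibrium propagation [10] and physical adjoint methods [11] rely on symmetry or reciprocity. There are also optimization methods for directed graphs [12], [13], in which nodes exchange estimates of the whole decision vector. Applied directly here, they would have a width that grows with the network. We know of no earlier determination of the necessary width.

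Several of our tools are classical. The relation between imbalance and circulations comes from Hoffman's theorem [14], and was used for routing by Ene et al. [15]. Decentralized integral control is studied in [16]. The view of an equilibrium message as a proposal that its recipients verify comes from mechanism design [17]. Our lower bound on width is a degree argument in the style of Brockett [18]. The lower bound on time combines a form of the internal model principle [19] with a sensitivity estimate for delayed loops in the style of [20].

## II. ASSUMPTIONS

Let $G=(V,\mathcal A)$ be a weakly connected directed graph with at least two nodes and no loops or parallel arcs. Let $\Delta$ be its largest out-degree.

In a *problem on $G$*, node $i$ owns a state vector $x_i$ and a parameter vector $w_i$, either of which may be empty. Each arc $a=(i,j)$ carries one specified coordinate $x_{[a]}$ of $x_i$. Different arcs may carry the same coordinate, so networks of scalar units are included. The component $f_j$ depends on $x_j$, on $w_j$, and on the signals entering $j$. The error is $e(x)=\sum_je_j(x_j)$.

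We write $|\cdot|$ for Euclidean and induced matrix norms, and $|\cdot|_1$ for the 1-norm. The functions $f$ and $e$ are $C^2$ and satisfy the following everywhere.

**Assumption 2.1 (Contraction):** $|\partial f/\partial x|\le\beta<1$.

**Assumption 2.2 (Bounded derivatives):** $\partial f/\partial w$, $\nabla e$, and the second derivatives of $f$ and $e$ have norm at most $L$.

**Assumption 2.3:** $e$ is bounded below.

Let $y^*(w)$ be the fixed point of (1) at $x=x^*(w)$. The implicit function theorem gives $\nabla E=(\partial f/\partial w)^Ty^*$, and we have $|y^*|\le L/(1-\beta)$. The maps $x^*$, $y^*$ and $\nabla E$ are Lipschitz, with constants depending only on $\beta$ and $L$.

## III. OPTIMIZATION CRITERIA

In a *protocol of width $B$*, node $i$ keeps a finite-dimensional real vector $z_i$. It includes $w_i$ and at most $B$ message coordinates for each outgoing arc. The update is

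$$z_i^+=\Phi_i\big(z_i,\ x_i,\ \text{signals and messages entering }i;\ f_i,e_i\big).$$

The rule $\Phi_i$ may depend on $G$, the dimensions and wiring, and $\beta,L$. It must be jointly continuous in the displayed arguments. Convergence of $(f_i,e_i)$ here means locally uniform convergence with two derivatives. There is no restriction on the dimension of $z_i$ or on local computation.

Together with $x^+=f(x,w)$, these updates form the *closed loop*.

**Definition 3.1:** A protocol is *valid* on $G$ if the following hold for every problem satisfying Assumptions 2.1–2.3.

- **(V1)** At every equilibrium of the closed loop, $\nabla E(w)=0$.
- **(V2)** If $E$ has bounded sublevel sets and exactly one stationary point, then the closed loop has a locally asymptotically stable equilibrium.

For a sequence $a(t)$, a horizon $T$ and a weight $R\ge1$, we write

$$\|a\|=\Big(\sum_{t=0}^TR^{2t}|a(t)|^2\Big)^{1/2}.$$

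All estimates in this norm will be uniform in $T$. If nonnegative sequences satisfy $a^+\le(1-\sigma)a+b$, with $0<\sigma\le1$ and $R\le1+\sigma/2$, then

$$\|a\|\le\frac3\sigma\big(a(0)+\|b\|\big). \tag{2}$$

This follows from $\|a\|\le a(0)+R(1-\sigma)\|a\|+R\|b\|$.

## IV. REVERSING A CYCLE

Consider a directed cycle of length $\ell$, in which arc $j$ runs from node $j$ to node $j+1$ modulo $\ell$. Suppose $k$ of the arcs, including arc 0, are declared *active*. The head of an active arc $j$ holds a number $\mu_j(t)$, which the tail needs to learn. On inactive arcs we set $\mu_j=0$.

Arc $j$ carries a single message $u_j$, and its head computes the discrepancy $r_j=u_j-\mu_j$. The tail of an active arc keeps an estimate $v_j$ of $\mu_j$. With

$$\lambda=\frac1{16\ell},\qquad\eta=\frac{\lambda}{32k}=\frac1{512\,k\ell},$$

the updates are

$$
\begin{aligned}
&u_0^+=u_0-\lambda r_{\ell-1},\qquad v_0\equiv u_0,\\
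&v_j^+=v_j+\eta r_{j-1},\qquad u_j^+=v_j^++r_{j-1}&&(j\ge1\text{ active}),\\
&u_j^+=r_{j-1}&&(j\text{ inactive}).
\end{aligned}\tag{3}
$$

Set $d_j=v_j-\mu_j$ on active arcs and $d_j=0$ otherwise, and let $\delta=\mu^+-\mu$.

**Proposition 4.1:** For $1\le R\le1+\eta/4$, every sequence $\mu$, and every initial state,

$$\|d\|\le\frac8\eta\|\delta\|+P\rho_0,\qquad\|r\|\le P\big(\|\delta\|+\rho_0\big).$$

Here $\rho_0=|d(0)|+|r(0)|$, and $P$ is bounded by a fixed polynomial in $\ell$.

*Proof:* By causality we may assume that $\delta(t)=0$ for $t>T$. Write $\hat a(\zeta)=\sum_{t\ge0}a(t)\zeta^t$. The series $\hat d_j$ and $\hat r_j$ are rational functions that are analytic at the origin. Put

$$s=1-\zeta,\qquad\phi_j=d_j(0)-\zeta\hat\delta_j,\qquad\psi_j=r_j(0)-d_j(0).$$

For active $j\ge1$, the updates (3) give

$$s\hat d_j=\eta\zeta\hat r_{j-1}+\phi_j,\qquad\hat r_j=\hat d_j+\zeta\hat r_{j-1}+\psi_j.$$

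We solve these against the direction of the cycle. With $b=\eta/(s+\eta)$ and $c=s/(s+\eta)$,

$$\hat d_j=b\,(\hat r_j-\psi_j+\phi_j/\eta),\qquad\zeta\hat r_{j-1}=c\,(\hat r_j-\psi_j)-b\,\phi_j/\eta. \tag{4}$$

For inactive $j$ we have $\zeta\hat r_{j-1}=\hat r_j-\psi_j$. Iterating these relations gives

$$\hat r_0=\zeta^{1-\ell}c^{k-1}\hat r_{\ell-1}+\omega,$$

where $\omega$ is a combination of the $\phi_j$ and $\psi_j$, $j\ge1$, with coefficients polynomial in $b$, $c$ and $1/\zeta$. Node 0 supplies the equation $s\hat r_0=-\lambda\zeta\hat r_{\ell-1}+\phi_0$. Hence

$$\chi\,\hat r_{\ell-1}=\zeta^{\ell-1}(\phi_0-s\omega),\qquad\chi=sc^{k-1}+\lambda\zeta^\ell. \tag{5}$$

*Stability.* On the disk $|\zeta|\le1+\eta/4$ we have $\operatorname{Re}s\ge-\eta/4$, so $|s+\eta|^2-|s|^2\ge\eta^2/2$. On this disk, therefore,

$$|c|^2\le1-\tfrac12|b|^2,\qquad|b|\le\tfrac43,\qquad|\zeta|^\ell\le1.001. \tag{6}$$

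We claim that $|\chi|\ge0.46\lambda$ throughout the disk.

If $|s|\le\lambda/2$, then $|\zeta|^\ell\ge31/32$, and so $|\chi|\ge15\lambda/32$.

Otherwise $|1/c-1|=\eta/|s|\le1/(16k)$. This gives $|c^{1-k}-1|\le\exp(1/16)-1$, and hence $|c^{k-1}-1|\le0.07$. When $|s|\ge2\lambda$ it follows that $|\chi|\ge(1.86-1.001)\lambda$. When $\lambda/2<|s|<2\lambda$ we also have $|\zeta^\ell-1|\le\exp(1/8)-1\le0.14$, so

$$|\chi|\ge|s+\lambda|-0.28\lambda\ge\lambda-\eta/4-0.28\lambda\ge0.7\lambda.$$

This proves the claim. By (4) and (5), none of the series has a pole in the disk.

*Gain.* Now let $|\zeta|=R$. Since $|c|\le1\le|\zeta|$,

$$|\omega|\le\frac{|b|}\eta\sum_{j\ge1}|\phi_j|+|\psi|_1.$$

Using $sb/\eta=c$ and $|s|\le3$ in (5), we obtain

$$|\hat r_{\ell-1}|\le\frac3\lambda\big(\sqrt k\,|\phi|+3|\psi|_1\big)\le\frac{|\phi|}{10\eta}+\frac9\lambda|\psi|_1. \tag{7}$$

For complex numbers $p$ and $g$, (6) and the inequality $2|bpg|\le\frac14|bp|^2+4|g|^2$ imply

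$$|cp-bg|^2+\tfrac18|b(p+g)|^2\le|p|^2+7|g|^2.$$

Applied to (4), this yields

$$|\hat r_{j-1}|^2+\tfrac18|\hat d_j|^2\le|\hat r_j-\psi_j|^2+7|\phi_j|^2/\eta^2,$$

which also holds on inactive arcs. Downward induction on $j$ and the triangle inequality give

$$\Big(|\hat r_j|^2+\tfrac18\sum_{i>j}|\hat d_i|^2\Big)^{1/2}\le\Big(|\hat r_{\ell-1}|^2+\frac7{\eta^2}\sum_{i>j}|\phi_i|^2\Big)^{1/2}+\sum_{i>j}|\psi_i|. \tag{8}$$

Take $j=0$ and recall that $d_0=r_0$. By (7),

$$|\hat d|\le\frac{7.8}\eta|\phi|+\sqrt8\,\Big(1+\frac9\lambda\Big)|\psi|_1.$$

The root mean square of $|\phi|$ on the circle is at most $|d(0)|+R\|\delta\|$. Parseval's identity now gives the first estimate. The second follows in the same way from (7) and (8), applied to each $\hat r_j$. ∎

## V. TIME-SCALE SELECTION

We first cover the graph by cycles.

**Proposition 5.1:** If $B\ge\alpha(G)$ is an integer, there is a list of directed cycles in which every arc occurs at least once and at most $B$ times.

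*Proof:* Hoffman's theorem [14] concerns integer lower and upper bounds on the arcs, with each lower bound at most the corresponding upper bound. It says that an integer circulation within the bounds exists if, for every node set, the sum of the lower bounds leaving it is at most the sum of the upper bounds entering it. For the bounds 1 and $B$ this condition is $B\ge\alpha(G)$. Decompose the resulting circulation into cycles. ∎

Fix such a list. Declare each arc active on exactly one cycle that contains it, and discard the cycles with no active arc. Let $N$ be the largest value of $k\ell$ among those that remain, so that $N\le|V|^2$. Running (3) on all of them uses width at most $B$. It gives the tail of each arc $a$ an estimate $v_a$ of a number $\mu_a$ held at the head.

Next we separate the local and nonlocal parts of (1):

$$\Big(\frac{\partial f}{\partial x}\Big)^T=D^T+\Pi Q^T.$$

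Here $D$ is block diagonal with blocks $\partial f_j/\partial x_j$. For an arc $a$ with head $j$, we define $(Q^Ty)_a=(\partial f_j/\partial x_{[a]})^Ty_j$, a number that node $j$ can compute. The constant matrix $\Pi$ adds the entry indexed by $a$ to the coordinate $[a]$, so $|\Pi|\le\sqrt\Delta$.

When arcs are grouped by their heads, $Q$ is block diagonal, and each block is a submatrix of $\partial f/\partial x$. Thus $|Q|\le\beta$, and $Q$ is Lipschitz with a constant depending only on $L$.

The protocol consists of (3) on every cycle, together with

$$
\begin{aligned}
y&=p+\Pi v,\\
p^+&=(1-\gamma)p+\gamma\big(D^Ty+\nabla e(x)\big),\\
\mu^+&=(1-\gamma)\mu+\gamma\,Q^Ty,\\
w^+&=w-\epsilon h,\qquad h=(\partial f/\partial w)^Ty.
\end{aligned}\tag{9}
$$

Derivatives are evaluated at the current $(x,w)$, and node $i$ stores $p_i$. No line of (9) requires any further communication.

Put $\bar y=p+\Pi\mu$ and $\mu^*(w)=Q(x^*(w),w)^Ty^*(w)$. The tracking errors are

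$$\tilde x=x-x^*(w),\qquad\tilde y=\bar y-y^*(w),\qquad\tilde\mu=\mu-\mu^*(w).$$

Let $\mathcal E=(\tilde x,\tilde y,\tilde\mu,d,r)$, with $d$ and $r$ collected over all cycles. The pair $(w,\mathcal E)$ and the closed-loop state determine each other continuously.

In the rest of this section, $C,c_1,c_2$ are positive constants depending only on $\beta,L,\Delta$, and $P$ is at most $C$ times a fixed power of $N$. The values of $C$ and $P$ may increase from line to line.

**Proposition 5.2:** There are $c_1,c_2$ such that, for $\gamma=c_1/N$, $0<\epsilon\le c_2\gamma$ and $1\le R\le1+c_2\gamma$, every trajectory satisfies

$$\|h-\nabla E(w)\|\le\tfrac14\|h\|+P|\mathcal E(0)|,\qquad\|\mathcal E\|\le P\big(\|h\|+|\mathcal E(0)|\big).$$

*Proof:* From (9) we have $y=\bar y+\Pi d$ and

$$\bar y^+=(1-\gamma)\bar y+\gamma\big((\partial f/\partial x)^Ty+\nabla e(x)\big).$$

In one step, $x^*$, $y^*$ and $\mu^*$ move by at most $C\epsilon|h|$. Subtract their defining equations, writing each difference of products in the form $M(y-y^*)+(M-M^*)y^*$. Since $y^*$ is bounded, this gives

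$$
\begin{aligned}
|\tilde x^+|&\le\beta|\tilde x|+C\epsilon|h|,\\
|\tilde y^+|&\le\big(1-\gamma(1-\beta)\big)|\tilde y|+C\gamma\big(|\tilde x|+|d|\big)+C\epsilon|h|,\\
|\tilde\mu^+|&\le(1-\gamma)|\tilde\mu|+C\gamma\big(|\tilde x|+|\tilde y|+|d|\big)+C\epsilon|h|.
\end{aligned}
$$

Let $W=\|\tilde x\|+\|\tilde y\|+\|\tilde\mu\|+\|d\|$. The same decomposition gives

$$\|\delta\|\le C\gamma W,\qquad\|h-\nabla E(w)\|\le CW. \tag{10}$$

For small $c_1,c_2$, the weight $R$ is admissible both in (2) and in Proposition 4.1. Applying (2) to the three recursions in turn, we find

$$W\le C\|d\|+C(\epsilon/\gamma)\|h\|+P|\mathcal E(0)|.$$

Proposition 4.1, summed in squares over the cycles and combined with (10), gives

$$\|d\|\le CN\gamma W+P|\mathcal E(0)|.$$

Since $N\gamma=c_1$, a small $c_1$ allows the term in $W$ to be absorbed. This leaves

$$W\le Cc_2\|h\|+P|\mathcal E(0)|.$$

For small $c_2$, (10) now yields the first claim. The second follows from the bound on $W$ and the bound on $\|r\|$ in Proposition 4.1. ∎

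We also take $c_2$ small enough that $c_2\gamma\le1$ and $c_2\gamma L_E\le1/2$, where $L_E$ is a Lipschitz constant of $\nabla E$.

**Theorem 5.3:** Suppose Assumptions 2.1–2.3 hold and $B\ge\alpha(G)$. With $\gamma=c_1/N$ and $\epsilon=c_1c_2/N$, the protocol (3), (9) is valid and has width at most $B$. From every initial state, $E(w(t))$ converges, $\mathcal E(t)\to0$, and

$$\sum_{t\ge0}|\nabla E(w(t))|^2\le CN\big(E(w(0))-\inf E\big)+P|\mathcal E(0)|^2. \tag{11}$$

*Proof:* Take $R=1$, and let $I=P|\mathcal E(0)|$ be the remainder in the first estimate of Proposition 5.2. The descent lemma gives

$$E(w^+)\le E(w)-\epsilon|h|^2+\epsilon|h|\,|h-\nabla E(w)|+\tfrac\epsilon4|h|^2.$$

Sum over $t\le T$. By Cauchy–Schwarz, Proposition 5.2, and $I\|h\|\le\frac14\|h\|^2+I^2$,

$$E(w(T+1))+\tfrac\epsilon4\|h\|^2\le E(w(0))+\epsilon I^2. \tag{12}$$

This bounds $\|h\|$ uniformly in $T$. Since $\|\nabla E(w)\|\le\frac54\|h\|+I$, we obtain (11). The increments of $E(w(t))$ are bounded in absolute value by $\epsilon|\nabla E||h|+\frac\epsilon4|h|^2$, which is summable, so $E(w(t))$ converges. By Proposition 5.2, $\mathcal E$ is square summable.

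Applying (11) to a constant trajectory proves (V1).

Under the hypothesis of (V2), the unique stationary point $\bar w$ is the global minimizer, and $(w,\mathcal E)=(\bar w,0)$ is an equilibrium. Consider a trajectory that starts near it. By (12), $E(w(t))$ stays near its minimum and $\|h\|$ is small. Compactness of the sublevel sets then keeps $w(t)$ near $\bar w$, and Proposition 5.2 keeps $\mathcal E(t)$ small. Finally, $w(t)$ is bounded and $\nabla E(w(t))\to0$, so $w(t)\to\bar w$. ∎

## VI. WIDTH CONSTRAINTS

Both lower bounds use the following *test problems*. Fix a nonempty set $F\subseteq\mathcal A$ and a vector $\theta\in\mathbb R^F$. Every arc carries its own coordinate, and $x_{[a]}^+=0$ for $a\notin F$. For $a\in F$, the tail owns a parameter $w_a$ and the head owns an additional state $\xi_a$, with

$$x_{[a]}^+=w_a,\qquad\xi_a^+=\tfrac12x_{[a]},\qquad e=\frac1{|F|}\sum_{a\in F}\log\cosh\big(\sqrt{|F|}\,(2\xi_a-\theta_a)\big).$$

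The assumptions hold with $\beta=1/2$ and $L=4$. The function $E$ has bounded sublevel sets. Its only stationary point is $w=\theta$, where its Hessian is the identity. The number $\theta_a$ appears only in the data of the head of $a$.

**Theorem 6.1:** Suppose $\operatorname{out}(S)>B\operatorname{in}(S)$, and let $F$ be the set of arcs leaving $S$. Consider a protocol of width $B$ such that, on the test problem with $\theta=0$, either

- (a) the closed loop has an asymptotically stable equilibrium, or
- (b) the maps $\Phi_i$ are bounded.

Then there are arbitrarily small $\theta$ for which the closed loop has an equilibrium with $\nabla E(w)\ne0$. In particular, no protocol of width $B<\alpha(G)$ is valid.

*Proof:* Write the closed loop as $z^+=\mathcal T_\theta(z)$, where $z$ now includes $x$. There is a bounded open set $\Omega$, with no fixed point of $\mathcal T_0$ on its boundary, on which $\mathrm{id}-\mathcal T_0$ has Brouwer degree 1. In case (a), this holds because an asymptotically stable fixed point of a continuous map of Euclidean space has index 1 [21]. In case (b), the solutions of $z=t\mathcal T_0(z)$, $0\le t\le1$, form a bounded set, so a large ball will do.

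Suppose that for all $|\theta|\le\rho$, every equilibrium has $w=\theta$. On the closure of $\Omega\times\{|\theta|<\rho\}$, consider the two homotopies

$$\big(z-\mathcal T_{t\theta}(z),\ \theta\big)\quad\text{and}\quad\big(z-\mathcal T_\theta(z),\ (1-t)\theta+tw\big),\qquad0\le t\le1.$$

At a zero of either one, $\theta=0$ and $z=\mathcal T_0(z)$. So neither vanishes on the boundary, and the map

$$H(z,\theta)=\big(z-\mathcal T_\theta(z),\ w\big)$$

has degree 1.

Let $z'\in\mathbb R^{n'}$ consist of the whole network state $x$ and the protocol variables of the nodes in $S$. It contains $w$. Neither $f$ nor the data of the nodes in $S$ involve $\theta$. Hence the update of $z'$ depends only on $z'$ and on the messages entering $S$.

The $z'$-component of $z-\mathcal T_\theta(z)$, together with $w$, is therefore a continuous function of at most $n'+B\operatorname{in}(S)$ real variables. It takes values in a space of the larger dimension $n'+\operatorname{out}(S)$.

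Approximate this function uniformly on the relevant compact set by a smooth one. The image of the approximation has measure zero, so after an arbitrarily small translation it omits the origin. Thus $H$ is a uniform limit of maps with no zeros, which contradicts $\deg H=1$. ∎

Theorems 5.3 and 6.1 prove parts 1 and 2 of Theorem 1.1. Case (b) does not assume that the protocol settles. It shows that below the threshold, even an oscillating protocol fails from some initial state, provided it is continuous and bounded.

The test problems allow a node to send different signals on different arcs. If each node is restricted to one scalar state, Theorem 5.3 still applies. For the lower bound, take $F$ to be a maximum matching among the arcs leaving $S$, and give all unmatched nodes the update zero. By König's edge-coloring theorem, $|F|\ge\operatorname{out}(S)/\Delta'$, where $\Delta'$ is the largest in- or out-degree. The same proof then gives $B\ge\alpha(G)/\Delta'$.

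## VII. SETTLING-TIME CONSTRAINTS

On a ring of width one, the factor $N$ in (11) is $n^2$, although a signal goes around the ring in $n$ steps. We now show that the square is necessary.

Say that a protocol *settles in time $\tau$ with overshoot $K$* on a family of test problems if two conditions hold. First, the closed loop is $C^1$ in the state and in $\theta$, near an equilibrium at $\theta=0$. Second, its state Jacobian $J$ there satisfies

$$|J^t|\le K\exp(-t/\tau)\qquad(t\ge0),$$

where $K,\tau\ge1$.

**Proposition 7.1:** For every $F$, the protocol of Theorem 5.3 settles in time $O(N)$ with overshoot $N^{O(1)}$. The constants depend only on $\Delta$.

*Proof:* The equilibrium is the origin. Fix $T$, scale the initial state toward the origin, and pass to the limit in Proposition 5.2. Its estimates then hold for the linearized closed loop, with $\nabla E(w)$ replaced by $w$.

Take $R=1+\epsilon/4$. From $w^+=(1-\epsilon)w-\epsilon(h-w)$ we get

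$$\|w\|\le2|w(0)|/\epsilon+2\|h-w\|.$$

Consequently

$$\|h\|\le\|w\|+\|h-w\|\le2|w(0)|/\epsilon+\tfrac34\|h\|+3P|\mathcal E(0)|.$$

It follows that $\|w\|+\|\mathcal E\|\le N^{O(1)}\big(|w(0)|+|\mathcal E(0)|\big)$, uniformly in $T$. The linear maps between the state and $(w,\mathcal E)$ have norms bounded in terms of $\Delta$. Hence $|J^t|\le N^{O(1)}R^{-t}$, and $1/\log R=O(N)$. ∎

**Theorem 7.2:** Let $S$ induce an acyclic subgraph with arc set $F$, and suppose $\operatorname{in}(S)\ge1$. Suppose every directed walk that leaves $S$ and returns to it has at least $g$ arcs. Let a protocol of width $B$ satisfy (V1), and settle in time $\tau$ with overshoot $K$ on the test problems for $F$. Put

$$q=(B+1)\operatorname{in}(S),\qquad m=|F|-q,\qquad\Lambda=\log(20K^2\tau).$$

If $m\ge q\Lambda$, then

$$\tau\ge\frac{g\,m}{2q\Lambda^2}.$$

*Proof:* We first show that the nodes of $S$ contain at least $m$ exact integrators.

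By the implicit function theorem, the equilibrium continues to a $C^1$ branch in $\theta$. Let $Z$ be its derivative at 0. By (V1), the parameter component of $Z\theta$ is $\theta$. Let $Y$ select the signals and messages that enter $S$, of which there are at most $q$. The space $\Theta_0=\ker(YZ)$ has dimension at least $m$.

Number the nodes of $S$ in topological order, and partition the state and $J$ into blocks by node. Let $\Theta_j$ be the set of $\theta\in\Theta_0$ for which $Z\theta$ vanishes at nodes $1,\dots,j$. All parameters belong to $S$, so $\Theta_{|S|}=\{0\}$.

If $\theta\in\Theta_{j-1}$, then every input to node $j$ vanishes in $Z\theta$. So does $\theta_a$ for each $a\in F$ with head $j$, because it equals the component $w_a$ at an earlier node. The linearized equilibrium equation at $j$ reduces to $(Z\theta)_j=J_{jj}(Z\theta)_j$. Thus $\Theta_{j-1}/\Theta_j$ embeds in $\ker(I-J_{jj})$, and

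$$\sum_{j\in S}\dim\ker(I-J_{jj})\ge m. \tag{13}$$

Next write $J=J_0+UY$, where $UY$ is the part of $J$ that describes the influence of outside nodes on $S$. Then $|U|\le K$ and $|Y|\le1$. The matrix $J_0$ is block triangular, and the $J_{jj}$ with $j\in S$ are among its diagonal blocks. Define

$$\Sigma(\zeta)=I+\sum_{t\ge0}\zeta^{t+1}YJ^tU,\qquad\text{so that}\qquad\det\Sigma(\zeta)=\frac{\det(I-\zeta J_0)}{\det(I-\zeta J)}.$$

The function $\Sigma$ is analytic for $|\zeta|<\exp(1/\tau)$. By (13), its determinant has a zero of order at least $m$ at $\zeta=1$. Influence crosses at most one arc per step, so $\Sigma-I$ vanishes to order at least $g$ at $\zeta=0$.

Let $R=\exp(1/(2\tau))$ and $M=5K^2\tau$, so that $\exp\Lambda=4M$. Summing the series gives $|\Sigma-I|\le M$ on $|\zeta|\le R$. Put $\sigma=\Lambda/g$ and $\zeta_0=\exp(-\sigma)$. The Schwarz lemma gives

$$|\Sigma(\zeta_0)-I|\le M\zeta_0^g=\tfrac14,$$

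and hence $|\det\Sigma(\zeta_0)|\ge2^{-q}$.

On the circle $|\zeta|=R$ we have $|\det\Sigma|\le(2M)^q$. Divide $\det\Sigma$ by the $m$th power of the Blaschke factor $R(\zeta-1)/(R^2-\zeta)$. At $\zeta_0$, that factor has modulus

$$\frac{\sinh(\sigma/2)}{\sinh\big(\sigma/2+1/(2\tau)\big)}\le\Big(1+\frac1{\sigma\tau}\Big)^{-1}.$$

The maximum principle now yields

$$\Big(1+\frac g{\Lambda\tau}\Big)^m\le(4M)^q=\exp(q\Lambda).$$

Since $q\Lambda/m\le1$, we conclude that $g/(\Lambda\tau)\le\exp(q\Lambda/m)-1\le2q\Lambda/m$. ∎

**Corollary 7.3:** Let $G$ be the directed torus $\mathbb Z_n^\nu$, in which each arc increases one coordinate by 1. Fix $\nu\ge1$ and $\kappa>0$. There are $c>0$ and, for each $n\ge4$, an arc set $F$ such that the following hold on its test problems whenever $1\le B\le cn/\log n$.

- Every valid protocol of width $B$ that settles with overshoot at most $n^\kappa$ has $\tau\ge cn^2/(B\log^2n)$.
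- The protocol of Theorem 5.3 attains $\tau=O(n^2/B)$ with polynomial overshoot.

*Proof:* Take $S=\{1,\dots,\lfloor n/2\rfloor\}^\nu$, and let $F$ be the set of arcs it induces. Then $|F|/\operatorname{in}(S)=\lfloor n/2\rfloor-1$, and we may take $g=\lceil n/2\rceil$. We may assume $\tau\le n^2$, so that $\Lambda=O(\log n)$. For small $c$, we have $m/q=\Omega(n/B)$ and $m\ge q\Lambda$, and Theorem 7.2 gives the lower bound.

For the upper bound, use each axis-parallel cycle $B$ times, with at most $\lceil n/B\rceil$ active arcs on each copy. Then $N\le n\lceil n/B\rceil$, and Proposition 7.1 applies. ∎

This completes the proof of Theorem 1.1.

## VIII. THE RING NETWORK

The example in [1] has dynamics $x_i^+=a_i\sin x_{i-1}+w_i$ with $|a_i|=3/4$, and error $e=\sum_i\log\cosh(x_i-t_i)$. Take the ring itself as the only cycle, so that $\lambda=1/(16n)$ and $\eta=1/(512n^2)$. Node $i\ne0$ sets $y_i=p_i+v_i$ and performs

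$$
\begin{aligned}
p_i^+&=(1-\gamma)p_i+\gamma\tanh(x_i-t_i),\\
\mu_{i-1}^+&=(1-\gamma)\mu_{i-1}+\gamma\,a_i\cos(x_{i-1})\,y_i,\\
v_i^+&=v_i+\eta\,(u_{i-1}-\mu_{i-1}),\\
u_i^+&=v_i^++u_{i-1}-\mu_{i-1},\\
w_i^+&=w_i-\epsilon y_i.
\end{aligned}
$$

Node 0 replaces the third and fourth lines by $u_0^+=u_0-\lambda(u_{n-1}-\mu_{n-1})$ and $v_0=u_0$.

The variable $\mu_{i-1}$ is stored at node $i$, so the only quantities that node $i$ receives are $x_{i-1}$ and $u_{i-1}$. By Theorem 5.3, the difference between $y$ and the exact adjoint tends to zero, although nothing is ever sent against the direction of the ring.

## IX. CONCLUSION

For continuous, time-invariant protocols that settle, the width needed to optimize contracting networks over their own one-way links is the imbalance of the graph, rounded up. Return paths can be shared by many adjoint messages, and the cost of sharing is paid in time. On rings and tori we determined that cost up to logarithmic factors, for smooth protocols with polynomial overshoot.

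Three questions remain open. We do not know the optimal settling time on a general graph. For networks of scalar units, our bounds on width differ by a factor of the degree. Finally, (13) shows that narrow protocols on a ring must contain exact integrators, and it would be useful to know the best accuracy attainable when those integrators leak.
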